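# ACDA: Optimal Communication for Cross-Device Federated Minimax Problems under the PŁ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning tasks are minimax problems whose data sit on a very large number of unreliable devices, of which a server can reach only $S$ at a time. The number of communication rounds needed in this cross-device setting has not been known. We determine it for $L$-smooth objectives that are nonconvex in the primal variable and satisfy the $\mu$-Polyak-Łojasiewicz (PŁ) condition in the dual variable. Let $\kappa=L/\mu$, let $\Delta$ be the initial gap, and let $\sigma$ and $\delta$ measure the first- and second-order dissimilarity of the clients. For $\varepsilon^2\le L\Delta/\sqrt\kappa$, our algorithm ACDA finds an $\varepsilon$-stationary point of the primal function in
$$O\Big(\frac{\kappa\delta\Delta}{\varepsilon^2}+\frac{\kappa^{3/2}\delta\sigma\Delta}{S\varepsilon^3}+\frac{\kappa^2\sigma^2}{S\varepsilon^2}+\log 2\kappa\Big)$$
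rounds. The first two terms improve on those of CDMA (Xie et al. 2023) by factors of at least $\kappa$ and $\kappa^{3/2}\sqrt S$. We also prove that, for small $\varepsilon$, each of the three polynomial terms is necessary for every randomized algorithm, even with unlimited message length and any fixed number of local gradient evaluations.

## 1 Introduction

Adversarial training, AUC maximization and generative modeling all lead to minimax optimization. When the data are private and spread over many clients, these problems are solved by Federated Learning (FL): clients compute on their own data and exchange messages with a server. Communication is usually the scarce resource, so algorithms are compared by the number of rounds they use.

The *cross-device* setting is especially restrictive, because each round reaches only a small random sample of clients, which may never return. Xie et al. (2023) proposed CDMA for nonconvex-PŁ problems in this setting. With $L,\sigma,\Delta$ treated as constants and enough local steps, its best version takes
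$$\tilde O\Big(\frac{\kappa^2\hat\delta}{\varepsilon^2}+\frac{\kappa^3\hat\delta}{\sqrt S\,\varepsilon^3}\Big),\qquad \hat\delta=\max\{\delta,\mu\},$$
rounds. They left lower bounds as an open problem. The later federated methods that we know of either need all clients in each round or have an $\varepsilon^{-4}$ rate under client sampling. Recent single-machine methods depend on $\kappa$ more mildly, but they do not exploit the similarity of clients.

In this paper, we show that the communication complexity of the problem is governed by
$$\mathcal T:=\underbrace{\frac{\kappa\delta\Delta}{\varepsilon^2}}_{\mathcal T_1}+\underbrace{\frac{\kappa^{3/2}\delta\sigma\Delta}{S\varepsilon^3}}_{\mathcal T_2}+\underbrace{\frac{\kappa^2\sigma^2}{S\varepsilon^2}}_{\mathcal T_3}.\tag{1}$$
Our contributions are the following.

1. We give an algorithm, Anchored Cross-device Descent Ascent (ACDA), that takes $O(\mathcal T+\log2\kappa)$ rounds for small $\varepsilon$. Its sampling terms decrease linearly in $S$. Its bound also keeps improving as $\delta$ falls below $\mu$.
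2. We prove that $\Omega(\mathcal T)$ rounds are necessary. The bound holds for arbitrary randomized algorithms, on instances in which every client is smooth and $\delta$-similar to the average. This answers the lower-bound question of Xie et al. (2023).
3. As a special case, we extend the single-machine $\Omega(\kappa^{3/2}\varepsilon^{-3})$ bound of Zhang, Wu, and Yang (2026) from zero-respecting to all randomized algorithms. They list this extension as open.

**Notation.** We write $z=(x,y)$ and use Euclidean norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O,\Omega,\asymp$ hide only such constants, unless stated otherwise.

## 2 Related Works

**Single-machine minimax algorithms.** Smoothed gradient descent ascent and its potential function are due to Zhang et al. (2020). Yang et al. (2022) obtained an $O(\kappa\varepsilon^{-2})$ rate for it under the PŁ condition, and reached primal stationarity by solving a final proximal subproblem. We use both ideas.

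The exponent $3/2$ has appeared on a single machine for other stationarity measures. Khan and Xu (2026) combine smoothing with variance reduction. In the PŁ case, their bound gives $O(\mu^{-3/2}\varepsilon^{-3})$ samples for game stationarity on a compact dual domain. Zhang, Zhang, and Xu (2026) obtain $O(\kappa^{3/2}\varepsilon^{-3})$ for Moreau-envelope stationarity under strong concavity. Neither bound involves local steps or $\delta$.

**Federated algorithms.** Local SGDA (Sharma et al. 2022) and FedSGDA-M (Wu et al. 2023) require full participation. FESS-GDA (Shen et al. 2024) brought smoothing to FL. With sampled heterogeneous clients it takes $O(\kappa^2S^{-1}\varepsilon^{-4})$ rounds, plus $\tilde O(\kappa^5S^{-1}\varepsilon^{-2})$ to reach primal stationarity.

Our gradient estimator and local correction are those of CDMA, which builds on Cutkosky and Orabona (2019) and Karimireddy et al. (2021). Running the local steps on a single client follows work on federated minimization (Murata and Suzuki 2021; Patel et al. 2022). This option is also noted in the appendix of Xie et al. (2023).

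**Lower bounds.** The closest results concern a single machine. Pan and Li (2026) prove $\Omega(\kappa L\Delta\varepsilon^{-2})$ for deterministic methods on nonconvex-PŁ problems. Zhang, Wu, and Yang (2026) prove $\Omega(\kappa^{3/2}L\sigma\Delta\varepsilon^{-3})$ for zero-respecting methods under strong concavity and averaged smoothness.

Our construction borrows the perspective-scaled dual chains of the former and the quadratic lifting of the latter. It also uses the chain and soft projection of Carmon et al. (2020), the smooth cutoff of Arjevani et al. (2023), and the dense weak hiding of Peng, Tang, and Jia (2026), in a radial form that appears in Wu et al. (2026). The additional work here is to make one instance satisfy the global dual PŁ condition and both dissimilarity bounds while resisting unbounded random queries.

## 3 Problem Setting and Algorithm

We study
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ f(x,y):=\mathbb E_{i\sim\mathcal D}[f_i(x,y)],$$
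where $\mathcal D$ is a distribution on a finite but arbitrarily large set of clients. The loss $f_i$ is the average of the sample losses $F_i(\cdot;\zeta)$ of client $i$, and $F_i(\cdot;\mathcal B)$ is the average over a minibatch $\mathcal B$. A *round* is one exchange between the server and $S$ responding clients. The responders are independent draws from $\mathcal D$, independent of the past.

ACDA keeps an *anchor* $w$ and performs descent ascent on $f(x,y)+L\|x-w\|^2$. It runs in stages. A stage has a target estimation error $\nu$, a horizon $H$ and an anchor speed $\beta\in\{0,\mu/32\}$. In terms of the constants of Section 4, it uses
$$\alpha=\min\Big\{1,\frac{S\nu^2}{\sigma^2}\Big\},\quad \tau=\min\Big\{H,\frac1{42\,\delta\,(1+\frac{\sigma}{S\nu})}\Big\},\quad T=\Big\lceil\frac H\tau\Big\rceil,\quad K=\lceil120L\tau\rceil,\quad\gamma=\frac\tau K.\tag{2}$$
Starting from its input $(z_0,w_0)$, the stage repeats two phases for $t=0,\dots,T-1$.

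**(i) Gradient collection phase.** For $t=0$, the server spends $\lceil1/\alpha\rceil$ rounds collecting gradients $\nabla f_i(z_0)$, and lets $g_0$ be their average. For $t\ge1$ it spends one round, with responders $\mathcal S_t$, and sets
$$g_t=(1-\alpha)g_{t-1}+\frac1S\sum_{i\in\mathcal S_t}\big[\nabla f_i(z_t)-(1-\alpha)\nabla f_i(z_{t-1})\big].\tag{3}$$

**(ii) Parameter update phase.** The server sends out $(z_t,w_t,g_t)$ and keeps only the first reply. The replying client $i$ starts from $(z_t^0,w_t^0)=(z_t,w_t)$. For $k=0,\dots,K-1$, it picks any minibatch $\mathcal B$ and computes
$$\begin{aligned}
(g_x,g_y)&=g_t+\nabla F_i(z_t^k;\mathcal B)-\nabla F_i(z_t;\mathcal B),\\
x_t^{k+1}&=x_t^k-12\gamma\big(g_x+2L(x_t^k-w_t^k)\big),\\
y_t^{k+1}&=y_t^k+\gamma g_y,\qquad w_t^{k+1}=w_t^k+\gamma\beta(x_t^k-w_t^k).
\end{aligned}\tag{4}$$
It returns $(z_{t+1},w_{t+1})=(z_t^K,w_t^K)$.

The output of $\mathrm{Stage}(\nu,H,\beta)$ is $(z_t^k,w_t^k)$ for an independent uniform pair $(t,k)$ with $0\le t<T$ and $0\le k<K$. The pair is drawn beforehand, so only one extra iterate is uploaded.

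> **Algorithm 1 (ACDA).** Let $J=\lceil\log_4 2\kappa\rceil$ and $\nu_*=\varepsilon/(170\sqrt\kappa)$. Start from $z=z_{\rm in}$ and $w=x_{\rm in}$, and pass the output of each stage to the next.
>
> 1. *Warm-up.* For $j=1,\dots,J$, run $\mathrm{Stage}(2^{-j}\sqrt{L\Delta},\ 400/\mu,\ 0)$.
> 2. *Main stage.* Run $\mathrm{Stage}(\nu_*,\ 101\Delta/\nu_*^2,\ \mu/32)$.
> 3. *Refinement.* For $j=1,\dots,J$, run $\mathrm{Stage}(2^{-j}\nu_*,\ 400/\mu,\ 0)$.
>
> Return the final $x$ as $x_{\rm out}$.

Primal stationarity calls for gradient estimates of accuracy $\varepsilon/\kappa$. The long main stage only needs accuracy $\varepsilon/\sqrt\kappa$, because its job is to locate a good anchor. The higher accuracy is paid for only in short stages with a frozen anchor.

## 4 Convergence Analysis

This section states our results, and Appendix A proves them. Let $\Phi(x)=\max_yf(x,y)$ and $\Phi^*=\inf\Phi$.

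**Assumption 1 (Gradient dissimilarity).** $\mathbb E_{i\sim\mathcal D}\|\nabla f_i(z)-\nabla f(z)\|^2\le\sigma^2$ for all $z$.

**Assumption 2 (Smoothness).** $f$ is $L$-smooth.

**Assumption 3 (PŁ condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$. Here $0<\mu\le L$.

**Assumption 4 (Second-order dissimilarity).** $F_i(\cdot;\zeta)-f$ is $\delta$-smooth for all $i$ and $\zeta$.

We take $\sigma,\delta>0$, and let $\Delta>0$ satisfy
$$[\Phi(x_{\rm in})-\Phi^*]+[\Phi(x_{\rm in})-f(z_{\rm in})]\le\Delta.\tag{5}$$

### 4.1 Analysis of ACDA

If $\varepsilon^2\ge4\kappa L\Delta$, then $x_{\rm in}$ is already $\varepsilon$-stationary (Lemma 1), so we exclude this case.

**Theorem 1.** *Let Assumptions 1–4 and (5) hold, and let $S\ge1$ and $0<\varepsilon^2<4\kappa L\Delta$. Then ACDA satisfies $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le\varepsilon^2$ and takes*
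$$O\Big(\mathcal T+\Big(1+\frac\delta\mu\Big)\log2\kappa+\frac{\kappa\delta\sigma}{\mu S\varepsilon}\Big)$$
*rounds. For $\varepsilon^2\le L\Delta/\sqrt\kappa$, this is $O(\mathcal T+\log2\kappa)$.*

**Remark 1.** If every sample loss is $L$-smooth, as Xie et al. (2023) assume, then Assumption 4 holds with $\delta=2L$. Without any further similarity, and with $L,\sigma,\Delta$ treated as constants, Theorem 1 therefore replaces their $\tilde O(\kappa^2\varepsilon^{-2}+\kappa^3S^{-1/2}\varepsilon^{-3})$ by $O(\kappa\varepsilon^{-2}+\kappa^{3/2}S^{-1}\varepsilon^{-3}+\kappa^2S^{-1}\varepsilon^{-2})$.

### 4.2 Analysis of Arbitrary Algorithms

A *$T$-round algorithm* knows the problem constants and may use shared randomness. Each round proceeds as follows.

1. The server sends arbitrary messages to $S$ fresh clients.
2. Each client adaptively queries values and gradients of its own losses at arbitrary points.
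3. Each client returns an arbitrary message.

After $T$ rounds, the server outputs any point. Clients are anonymous, so the oracle answers are the only source of information about the instance. The number of queries per client is bounded by some $K_{\max}$. This bound may depend arbitrarily on the problem constants and polynomially on the dimension. Both CDMA and ACDA are of this form.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge12$, $0<\delta\le L$, $S\ge1$ and $0<\varepsilon^2\le c\min\{L\Delta,\kappa\sigma^2\}$. Suppose that a $T$-round algorithm achieves $\mathbb E\|\nabla\Phi(x_{\rm out})\|\le\varepsilon$ on all instances, of all dimensions, that satisfy Assumptions 1–4 and (5). Then $T\ge c\,\mathcal T$. This remains true if only instances with one sample per client and $L$-smooth $f_i$ are allowed.*

Some condition relating $\varepsilon$ to $\sigma$ is unavoidable, since one round suffices when $\sigma=0$.

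**Corollary 1.** *If, in addition, $\varepsilon^2\le L\Delta/\sqrt\kappa$, then the optimal number of rounds lies between $c\,\mathcal T$ and $C(\mathcal T+\log\kappa)$.*

**Remark 2.** For small enough $\varepsilon$, the instances that give $\mathcal T_2$ and $\mathcal T_3$ are $\mu$-strongly concave in $y$. Taking $S=1$ and $\delta=L$ then gives the single-machine result announced in the introduction.

Table 1 compares the bounds.

| Algorithm | Communication rounds |
|---|---|
| CDMA-ONE (Xie et al. 2023) | $O\big(\frac{\kappa^2}{\varepsilon^2}+\frac{\kappa^4}{S\varepsilon^4}\big)$ |
| CDMA-ADA (Xie et al. 2023) | $\tilde O\big(\frac{\kappa^2\hat\delta}{\varepsilon^2}+\frac{\kappa^3\hat\delta}{\sqrt S\varepsilon^3}\big)$ |
| FESS-GDA (Shen et al. 2024) | $\tilde O\big(\frac{\kappa^2}{S\varepsilon^4}+\frac{\kappa^5}{S\varepsilon^2}\big)$ |
| **ACDA (Theorem 1)** | $O\big(\frac{\kappa\delta}{\varepsilon^2}+\frac{\kappa^{3/2}\delta}{S\varepsilon^3}+\frac{\kappa^2}{S\varepsilon^2}+\log2\kappa\big)$ |
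| **Any algorithm (Theorem 2)** | $\Omega\big(\frac{\kappa\delta}{\varepsilon^2}+\frac{\kappa^{3/2}\delta}{S\varepsilon^3}+\frac{\kappa^2}{S\varepsilon^2}\big)$ |

*Table 1: Rounds needed under client sampling for small $\varepsilon$, with $L,\sigma,\Delta$ treated as constants and $\hat\delta=\max\{\delta,\mu\}$.*

## 5 Conclusion and Future Work

For small $\varepsilon$, we have determined the communication complexity of cross-device nonconvex-PŁ minimax optimization up to absolute constants and an additive $\log\kappa$. The results are theoretical: ACDA uses the problem constants, and we have not tested it empirically. It remains open whether the extra terms of Theorem 1 are needed when $\varepsilon^2>L\Delta/\sqrt\kappa$, and what replaces $\mathcal T_1$ under strong concavity when $\delta\gg\mu$.

## References

- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
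- Carmon, Y.; Duchi, J.; Hinder, O.; Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.* 184.
- Cutkosky, A.; Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Karimi, H.; Nutini, J.; Schmidt, M. 2016. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- Karimireddy, S. P.; et al. 2021. Breaking the centralized barrier for cross-device federated learning. *NeurIPS*.
- Khan, M.; Xu, Y. 2026. A variance reduced framework for (non)smooth nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-Łojasiewicz property. arXiv:2602.20357.
- Murata, T.; Suzuki, T. 2021. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*.
- Nouiehed, M.; Sanjabi, M.; Huang, T.; Lee, J.; Razaviyayn, M. 2019. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
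- Pan, S.; Li, J. 2026. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
- Patel, K. K.; Wang, L.; Woodworth, B.; Bullins, B.; Srebro, N. 2022. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*.
- Peng, Y.; Tang, Z.; Jia, W. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Sharma, P.; Panda, R.; Joshi, G.; Varshney, P. 2022. Federated minimax optimization: Improved convergence analyses and algorithms. *ICML*.
- Shen, W.; Huang, M.; Zhang, J.; Shen, C. 2024. Stochastic smoothed gradient descent ascent for federated minimax optimization. *AISTATS*.
- Wu, W.; et al. 2026. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.
- Wu, X.; et al. 2023. Solving a class of non-convex minimax optimization in federated learning. *NeurIPS*.
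- Xie, J.; Zhang, C.; Shen, Z.; Liu, W.; Qian, H. 2023. CDMA: A practical cross-device federated learning algorithm for general minimax problems. *AAAI*. arXiv:2105.14216.
- Yang, J.; Orvieto, A.; Lucchi, A.; He, N. 2022. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*.
- Zhang, H.; Zhang, M.; Xu, Z. 2026. Single-loop stochastic projected damped extragradient methods for stochastic nonconvex-(strongly) concave minimax optimization. arXiv preprint.
- Zhang, J.; Xiao, P.; Sun, R.; Luo, Z.-Q. 2020. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*.
- Zhang, S.; Wu, Q.; Yang, J. 2026. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

## Appendix A: Deferred Analysis

### A.1 Discussion of the Assumptions

Assumptions 1–4 follow from those of Xie et al. (2023), with $\sigma^2=\sigma_1^2+\sigma_2^2$ and with our $\delta$ equal to twice theirs. Assumption 4 is the Lipschitz form of their Hessian condition and does not require second derivatives. The left side of (5) is their initial gap up to a constant factor.

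We use two published facts, both valid under Assumptions 2 and 3. Let $Y^*(x)=\arg\max_yf(x,y)$.

- $\Phi(x)-f(x,y)\ge\frac\mu2\operatorname{dist}(y,Y^*(x))^2$ (Karimi et al. 2016, Theorem 2).
- $\Phi$ is differentiable, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$ (Nouiehed et al. 2019, Lemma A.5).

Together they give
$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\sqrt{2\kappa L\,(\Phi(x)-f(x,y))}\le\kappa\|\nabla_yf(x,y)\|.\tag{6}$$
Applying (6) with $y\in Y^*(x')$ shows that $\Phi$ is $2\kappa L$-smooth.

### A.2 Additional Notation and a Useful Lemma

Define
$$\hat f(x,y;w)=f(x,y)+L\|x-w\|^2,\qquad d(y;w)=\min_x\hat f(x,y;w),\qquad P(w)=\min_x\{\Phi(x)+L\|x-w\|^2\}.$$
Both minimized functions are $L$-strongly convex, the second as a supremum of such functions. Call their minimizers $\tilde x=\tilde x(y,w)$ and $\hat x=\hat x(w)$. At a state $(z,w)$, put
$$a=\nabla_x\hat f(x,y;w),\qquad b=\nabla_yf(x,y),\qquad q=\nabla_yf(\tilde x,y),$$
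$$R=\|a\|^2+\|q\|^2,\qquad G=(\hat f-d)+(P-d),\qquad V=G+P.$$
Note that $\Phi^*\le P(w)\le\Phi(w)$.

**Lemma 1.** *Statements (a)–(c) hold at every state.*

(a) $\|b-q\|\le\|a\|$ *and* $L\|\tilde x-\hat x\|^2\le\|q\|^2/(2\mu)$.

(b) $\frac L4\|x-\hat x\|^2\le G\le R/(2\mu)$.

(c) $\|\nabla\Phi(x)\|\le2L\|x-w\|+\kappa\sqrt{5R}$.

(d) *At the initial state, $\|\nabla\Phi(x_{\rm in})\|^2\le4\kappa L\Delta$ and $G\le8\kappa\Delta$.*

*Proof.* Strong convexity gives $L\|x-\tilde x\|\le\|a\|$, and hence $\|b-q\|\le\|a\|$. It also gives
$$\tfrac L2\|x-\tilde x\|^2\le\hat f-d\le\tfrac1{2L}\|a\|^2,\qquad P-d\ge\hat f(\hat x,y;w)-d\ge\tfrac L2\|\tilde x-\hat x\|^2.$$
The PŁ condition at $(\tilde x,y)$ yields
$$\tfrac1{2\mu}\|q\|^2\ge\Phi(\tilde x)+L\|\tilde x-w\|^2-d\ge P-d+\tfrac L2\|\tilde x-\hat x\|^2.$$
These inequalities imply (a) and (b).

By (6) and (a), $\|\nabla\Phi(x)\|\le2L\|x-w\|+(1+\kappa)\|a\|+\kappa\|q\|$, which gives (c).

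For (d), let $\Delta_1,\Delta_2$ be the two brackets in (5). Smoothness of $\Phi$ gives $\|\nabla\Phi(x_{\rm in})\|^2\le4\kappa L\Delta_1$. Since $w=x_{\rm in}$, (6) gives $\|a\|^2\le8\kappa L\Delta_1+4\kappa L\Delta_2$. Hence $G=2(\hat f-d)+P-\hat f\le\|a\|^2/L+\Delta_2\le8\kappa\Delta$. ∎

### A.3 Proofs of the Results in Section 4.1

We first analyze one local step with an arbitrary gradient error. Write $Q=R/8+L\beta\|x-w\|^2$.

**Lemma 2.** *Let $(z^+,w^+)$ result from $(z,w)$ by one step (4) with $(g_x,g_y)=\nabla f(z)+e$. If $\gamma\le1/(120L)$ and $0\le\beta\le\mu/32$, then*
$$V(z^+,w^+)\le V(z,w)-\gamma Q(z,w)-\frac{\|z^+-z\|^2}{48\gamma}+6\gamma\|e\|^2.$$

*Proof.* The steps are $s_x=-12\gamma(a+e_x)$, $s_y=\gamma(b+e_y)$ and $s_w=\gamma\beta(x-w)$. A superscript $+$ denotes evaluation at the new state. Smoothness of $f$ gives
$$\hat f^+\le\hat f+\langle a,s_x\rangle+\langle b,s_y\rangle+2L\langle w-x,s_w\rangle+\tfrac{5L}2\|s_x\|^2+\tfrac L2\|s_y\|^2+2L\|s_w\|^2.$$
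Since $\nabla_x\hat f(\tilde x,y;w)=0$, every $x'$ satisfies
$$\hat f(\tilde x+x',y^+;w^+)\ge d+\langle q,s_y\rangle+2L\langle w-\tilde x,s_w\rangle-\tfrac L2\|s_y\|^2-\tfrac L2\|x'\|^2+L\|x'-s_w\|^2.$$
The last two terms sum to at least $-L\|s_w\|^2$, which bounds $d^+$ from below. Evaluating the objective of $P^+$ at $\hat x$ gives $P^+\le P+2L\langle w-\hat x,s_w\rangle+L\|s_w\|^2$. As $V=\hat f-2d+2P$, we obtain
$$\begin{aligned}V^+-V\le{}&\langle a,s_x\rangle+\langle b-2q,s_y\rangle+\tfrac{5L}2\|s_x\|^2+\tfrac{3L}2\|s_y\|^2\\&+L\langle2(w-x)+4(\tilde x-\hat x),s_w\rangle+6L\|s_w\|^2.\end{aligned}\tag{7}$$

For the primal step,
$$\langle a,s_x\rangle=-6\gamma\|a\|^2-\frac{\|s_x\|^2}{24\gamma}+6\gamma\|e_x\|^2.$$
For the dual step, let $r=b-q$. We use $\|r\|\le\|a\|$, $\|2r+e_y\|^2\le5\|r\|^2+5\|e_y\|^2$ and $\|q-r\|^2\ge\frac12\|q\|^2-\|r\|^2$ to get
$$\begin{aligned}\langle b-2q,s_y\rangle&=\frac\gamma2\|2r+e_y\|^2-\frac\gamma2\|q-r\|^2-\frac{\|s_y\|^2}{2\gamma}\\&\le3\gamma\|a\|^2+\frac{5\gamma}2\|e_y\|^2-\frac\gamma4\|q\|^2-\frac{\|s_y\|^2}{2\gamma}.\end{aligned}$$
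By Young's inequality, $\gamma\beta\le1/12$ and Lemma 1(a), the second line of (7) is at most
$$-L\gamma\beta\big(\tfrac32-6\gamma\beta\big)\|x-w\|^2+8L\gamma\beta\|\tilde x-\hat x\|^2\le-L\gamma\beta\|x-w\|^2+\tfrac\gamma8\|q\|^2.$$
Substituting these three bounds into (7) and using $5L/2\le1/(48\gamma)$ proves the claim. ∎

The negative term $\|z^+-z\|^2/(48\gamma)$ absorbs both the client drift and the movement-dependent error of (3).

**Lemma 3.** *A stage takes $O\big(1+\frac{\sigma^2}{S\nu^2}+\delta H(1+\frac\sigma{S\nu})\big)$ rounds. If $V_0,G_0$ are the values at its input, then its output satisfies*
$$\mathbb EQ\le\frac{\mathbb E[V_0-\Phi^*]}H+24\nu^2.$$
*When $\beta=0$, the numerator can be replaced by $\mathbb EG_0$.*

*Proof.* The number of rounds is at most $\lceil1/\alpha\rceil+2T$, which gives the first claim.

Let $e_t=g_t-\nabla f(z_t)$ and $D_t=\sum_{k<K}\|z_t^{k+1}-z_t^k\|$. By Assumption 4, the gradient error in every local step has norm at most $\|e_t\|+\delta D_t$. Summing Lemma 2 over $k$, and using Cauchy-Schwarz with $\gamma K=\tau$, gives
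$$V_{t+1}\le V_t-\gamma\sum_{k<K}Q(z_t^k,w_t^k)-\frac{D_t^2}{48\tau}+12\tau\|e_t\|^2+12\tau\delta^2D_t^2.\tag{8}$$

With $r_i=f_i-f$, the recursion (3) reads
$$e_{t+1}=(1-\alpha)e_t+\frac1S\sum_{i\in\mathcal S_{t+1}}\Big[\alpha\nabla r_i(z_{t+1})+(1-\alpha)\big(\nabla r_i(z_{t+1})-\nabla r_i(z_t)\big)\Big].$$
Given the past, the summands are independent and centered. Since $\alpha\sigma^2/S\le\nu^2$, we have $\mathbb E\|e_0\|^2\le\nu^2$ and
$$\mathbb E\|e_{t+1}\|^2\le(1-\alpha)\mathbb E\|e_t\|^2+2\alpha\nu^2+\frac{2\delta^2}S\mathbb ED_t^2.$$
Unrolling and summing yields
$$\sum_{t<T}\mathbb E\|e_t\|^2\le2T\nu^2+\frac{2\delta^2}{\alpha S}\sum_{t<T}\mathbb ED_t^2.$$

Now sum (8) over $t$ and insert this bound. The coefficient of $\sum_t\mathbb ED_t^2$ is $12\tau\delta^2(1+\frac2{\alpha S})-\frac1{48\tau}$. It is nonpositive by (2), because $1+\frac2{\alpha S}\le3(1+\frac\sigma{S\nu})^2$ and $12\cdot48\cdot3\le42^2$. Dividing by $\tau T$ gives
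$$\mathbb EQ\le\frac{\mathbb E[V_0-V_T]}{\tau T}+24\nu^2.$$
Finally, $\tau T\ge H$ and $V_T\ge\Phi^*$. If $\beta=0$, the anchor is fixed, so $V_0-V_T=G_0-G_T\le G_0$. ∎

**Proof of Theorem 1.** For a stage with $\beta=0$ and $H=400/\mu$, Lemmas 3 and 1(b) give
$$\mathbb EG_0\le\frac{400\nu^2}\mu\quad\Longrightarrow\quad\mathbb ER\le200\nu^2\ \text{ and }\ \mathbb EG\le\frac{100\nu^2}\mu\ \text{ at the output}.\tag{9}$$
The last inequality is the hypothesis of (9) for $\nu/2$, so (9) can be iterated.

*Warm-up.* By Lemma 1(d), the hypothesis of (9) holds for $\nu^2=L\Delta/4$. After $J$ stages, $\mathbb EG\le100\cdot4^{-J}\kappa\Delta\le100\Delta$. The anchor is still $x_{\rm in}$, so $\mathbb E[V-\Phi^*]\le101\Delta$.

*Main stage.* By Lemma 3, its output $(x',y',w)$ satisfies $\mathbb EQ\le25\nu_*^2$. Therefore
$$\mathbb EG\le100\nu_*^2/\mu,\qquad L^2\,\mathbb E\|x'-w\|^2\le800\kappa\nu_*^2.$$

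*Refinement.* The anchor $w$ no longer moves. By (9), the final state has $\mathbb ER\le100\nu_*^2/\kappa$ and $\mathbb EG\le100\nu_*^2/\mu$. By Lemma 1(b), both $L^2\mathbb E\|x'-\hat x(w)\|^2$ and $L^2\mathbb E\|x_{\rm out}-\hat x(w)\|^2$ are at most $400\kappa\nu_*^2$. Lemma 1(c) and Minkowski's inequality give
$$\big(\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\big)^{1/2}\le\big[2(20+20+\sqrt{800})+\sqrt{500}\,\big]\sqrt\kappa\,\nu_*\le\varepsilon.$$

*Number of rounds.* The main stage takes $O(1+\mathcal T)$ rounds. In each of the other two parts, $\nu$ decreases geometrically and stays above $c\varepsilon/\kappa$. For the warm-up, this uses $\varepsilon^2<4\kappa L\Delta$. By Lemma 3, these two parts take
$$O\Big(\Big(1+\frac\delta\mu\Big)J+\frac{\kappa^2\sigma^2}{S\varepsilon^2}+\frac{\kappa\delta\sigma}{\mu S\varepsilon}\Big)$$
rounds. If $L\Delta/\varepsilon^2\ge\sqrt\kappa$, then $(\delta/\mu)J=O(\mathcal T_1)$ and the last term is at most $\mathcal T_2$. ∎

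### A.4 Proofs of the Results in Section 4.2

Apart from the problem constants, the symbols in this subsection are defined afresh. All instances have $z_{\rm in}=0$ and one sample per client.

#### A chain with a global PŁ inequality

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$, and let $\Psi=\psi^2$. With $\phi^*=11/8$, define
$$\phi(t)=\begin{cases}1+t,&t\le\frac14,\\ \phi^*-2(\frac12-t)_+^2,&t\ge\frac14.\end{cases}$$
For $v\in\mathbb R^D$, let
$$\rho(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad\omega(v)=\int_0^{\|v\|^2}\min\{1,(r-1)_+\}\,dr,\qquad\bar\omega(v)=\|v\|^2-\omega(v).$$
The function $\omega$ is $C$-smooth and satisfies $0\le\omega\le\|\nabla\omega\|^2$. Its gradient is a nonnegative multiple of $v$ and vanishes for $\|v\|\le1$. For $\|v\|^2\ge2$, we have $\nabla\omega=2v$ and $\bar\omega=3/2$.

**Lemma 4.** *Let $\theta_1,\dots,\theta_N$ be unit vectors and let $\lambda_j\in[1,2]$. Put $t_0=1$, $t_j=\langle\theta_j,\rho(v_j)\rangle$ and*
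$$\mathcal H(v_1,\dots,v_N)=\sum_{j=1}^N\big[\lambda_j\Psi(t_{j-1})\phi(t_j)-\omega(v_j)\big].$$
*Then $\max\mathcal H=\phi^*\sum_j\lambda_j$, and $\max\mathcal H-\mathcal H\le CN\|\nabla\mathcal H\|^2$ everywhere. Moreover, $\|\nabla\mathcal H\|\ge c$ whenever some $t_j<1/4$.*

*Proof.* The stated maximum is an upper bound, and it is attained at $v_j=\theta_j$. We have $\nabla_{v_j}\mathcal H=b_j\nabla t_j-\nabla\omega(v_j)$, where
$$b_j=\lambda_j\Psi(t_{j-1})\phi'(t_j)+\lambda_{j+1}\Psi'(t_j)\phi(t_{j+1})$$
and the second term is absent for $j=N$. Thus $0\le b_j\le B$ for an absolute constant $B\ge2$, and $b_j=0$ if $t_j\ge1/2$.

We claim that $\|\nabla_{v_j}\mathcal H\|\ge cb_j$. We may assume $t_j<1/2$. Drop the index, let $r=\|v\|$, and split $\theta$ into parts parallel and orthogonal to $v$. Then
$$\nabla t=(1+r^2)^{-3/2}\theta_\parallel+(1+r^2)^{-1/2}\theta_\perp.$$

- If $r\ge B$, then $\|\nabla\omega\|\ge2b$ and $\|\nabla t\|\le1$, so the norm is at least $b$.
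- If $r<B$, and $r\le1$ or $t\le0$, then $\langle\nabla t,\nabla\omega\rangle\le0$. The norm is at least $b(1+B^2)^{-3/2}$.
- Otherwise $1<r<B$ and $0<t<1/2$, so $\|\theta_\parallel\|=t\sqrt{1+r^2}/r\le1/\sqrt2$. The component of the gradient orthogonal to $v$ has norm at least $b/\sqrt{2(1+B^2)}$.

This proves the claim. Since also $\|\nabla\omega(v_j)\|\le\|\nabla_{v_j}\mathcal H\|+b_j$, we get
$$\sum_j\big(b_j^2+\omega(v_j)\big)\le C\|\nabla\mathcal H\|^2.$$
If some $t_j<1/4$, the first such index has $b_j\ge1$. Then $\|\nabla\mathcal H\|\ge c$, and the gap is at most $2\phi^*N+\sum_j\omega(v_j)\le CN\|\nabla\mathcal H\|^2$. Otherwise the gap equals $\sum_j[\lambda_j\phi'(t_j)^2/8+\omega(v_j)]$, which is at most $\sum_j(b_j^2+\omega(v_j))$. ∎

#### Two unscaled instances

Fix integers $m,n\ge1$ and a noise level $s\ge64$. The variables are *blocks* in $\mathbb R^D$, each with its own unit *direction* $\theta$. Some blocks, called *links*, also carry a client-dependent vector $\xi$ of norm $s$.

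For blocks $u_1,\dots,u_n$, put $p_0=1$ and
$$p_k=\langle\theta_k,\rho(u_k/\sqrt m)\rangle,\qquad a_k=\psi(p_{k-1}),\qquad\chi_k=1-\psi\Big(\sum_{l\ge k}\Psi(2p_l)\Big),$$
$$\mathcal E(u)=-m\sum_{k=1}^n\big[a_k^2\phi(p_k)-\omega(u_k/\sqrt m)\big].$$
Each instance consists of a common part $h$ and a client perturbation $r_\xi$.

**Type I.** Here $m=1$, there are no further blocks, and every $u_k$ is a link. Set
$$h=\mathcal E,\qquad r_\xi=-\sum_ka_k^2\chi_k\langle\xi_k-\theta_k,\rho(u_k)\rangle.$$

**Type II.** There are further blocks $v_{kj}$ for $k\le n$ and $j\le2m$. The links are the $v_{kj}$ with $j\le m$. Let $\lambda_{kj}=1$ for $j\le m$, and $\lambda_{kj}=2-\phi(p_k)/\phi^*$ for $j>m$. Where $a_k>0$, put $t_{k0}=1$ and
$$t_{kj}=\langle\theta_{kj},\rho(v_{kj}/a_k)\rangle,\qquad\chi_{kj}=1-\psi\Big(\sum_{l\ge j}\Psi(2t_{kl})\Big).$$
Set
$$h=m\sum_k\omega(u_k/\sqrt m)-\|v\|^2+\sum_k\sum_{j\le2m}a_k^2\Big[\lambda_{kj}\Psi(t_{k,j-1})\phi(t_{kj})+\bar\omega(v_{kj}/a_k)-\tfrac32\phi^*\Big],$$
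$$r_\xi=\sum_k\sum_{j\le m}a_k^2\chi_k\chi_{kj}\Psi(t_{k,j-1})\langle\xi_{kj}-\theta_{kj},\rho(v_{kj}/a_k)\rangle.$$
A term with the factor $a_k^2$ is defined to be zero where $a_k=0$. Both types have $mn$ links.

**Lemma 5.** *There are absolute constants $C_1\ge1$ and $0<c_1\le1/8$ such that both types satisfy the following.*

(a) *$h$ and $\mathcal E$ are $C_1$-smooth, $r_\xi$ is $C_1s$-smooth, and $\|\nabla r_\xi\|\le C_1s$. This part needs only $\|\theta\|\le1$ and $\|\xi\|\le s$ in each block.*

(b) *$\max_vh(u,v)=\mathcal E(u)$ and $\mathcal E-h\le Cm\|\nabla_vh\|^2$.*

(c) *$\|\nabla\mathcal E(u)\|\ge c_1\sqrt m$ if $p_n<1/4$. Also $\mathcal E(0)=-m$, $\|\nabla\mathcal E(0)\|^2=m$, $\inf\mathcal E=-\phi^*mn$ and $h(0)\ge-3\phi^*m$.*

*Proof.* The function $-\mathcal E/m$ is a chain of Lemma 4 evaluated at $u/\sqrt m$. Together with evaluation at zero, this gives (c).

Part (b) is trivial for type I. For type II, let $\mathcal H_k$ be the chain with directions $\theta_{kj}$ and weights $\lambda_{kj}$. Its maximum is $3\phi^*m-m\phi(p_k)$. Hence
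$$\mathcal E-h=\sum_{k:\,a_k>0}a_k^2\big[\max\mathcal H_k-\mathcal H_k(v_k/a_k)\big]+\sum_{k:\,a_k=0}\|v_k\|^2.$$
In the two cases, $\nabla_{v_k}h$ equals $a_k\nabla\mathcal H_k(v_k/a_k)$ and $-2v_k$, respectively. So Lemma 4 gives (b).

For (a), it suffices to show that the functions are $C^1$ and to bound their derivatives along every line with a unit direction $(\dot u,\dot v)$. Call a function $g$ *$e$-regular* if, along the line, $g'$ is locally Lipschitz and
$$|g|\le C,\qquad|g'|\le Ce,\qquad|g''|\le Ce^2\quad\text{almost everywhere}.$$
This property is preserved by products of boundedly many factors and by composition with $\psi$ or $\phi$. With index-zero quantities set to zero, let
$$e_k=\|\dot u_k\|/\sqrt m,\qquad e_{kj}=e_{k-1}+e_k+\|\dot v_{k,j-1}\|+\|\dot v_{kj}\|.$$
Then $m\sum_ke_k^2\le1$ and $\sum_{k,j}e_{kj}^2\le16$.

*Smoothness of $\mathcal E$ and $h$.* Let $\pi$ be $\bar\omega$, or $\langle\theta,\rho(\cdot)\rangle$ with $\|\theta\|\le1$. Uniformly in $D$,
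$$\|\nabla^l\pi(v)\|\le C(1+\|v\|)^{-l}\qquad(l=0,1,2).$$
For $\bar\omega$, the case $l=2$ refers to the local Lipschitz constant of the gradient. Thus $p_k$ is $e_k$-regular, $a_k$ is $e_{k-1}$-regular, and $\mathcal E$ is $C$-smooth.

On $\{a_k>0\}$, the vector $W=v_{kj}/a_k$ satisfies
$$W'=(\dot v_{kj}-Wa_k')/a_k,\qquad W''=-(2W'a_k'+Wa_k'')/a_k.$$
Let $e=e_{k-1}+\|\dot v_{kj}\|$. Since $a_k\le1$, these derivatives have norms at most $C(1+\|W\|)e/a_k$ and $C(1+\|W\|)e^2/a_k^2$. So $\pi(W)$ is $(e/a_k)$-regular. Consequently, the $(k,j)$ bracket in $h$ is $(e_{kj}/a_k)$-regular.

If $g$ is $(e/a_k)$-regular for a number $e\ge e_{k-1}$, then
$$|a_k^2g|\le Ca_k^2,\qquad|(a_k^2g)'|\le Ca_ke,\qquad|(a_k^2g)''|\le Ce^2.\tag{10}$$
As $a_k$ is Lipschitz, the first two bounds show that the extension of $a_k^2g$ by zero is $C^1$. Its derivative along the line is $Ce^2$-Lipschitz. On a segment inside $\{a_k>0\}$, this is the third bound. On any other segment, apply the second bound at the endpoints and use $|a_k'|\le Ce$. Summing over $(k,j)$ shows that $h$ is $C$-smooth.

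*Bounds on $r_\xi$.* Let $A=\sum_{l\ge j}\psi(2t_{kl})^2$. By Cauchy-Schwarz and $\sum e_{kl}^2\le16$, we have $|A'|\le C\sqrt A/a_k$ and $|A''|\le C/a_k^2$. Since $\psi$ is constant on $[1/4,\infty)$, the cutoff $\chi_{kj}$ is $(1/a_k)$-regular. In the same way, $\chi_k$ is $1$-regular. Each summand of $r_\xi/s$ therefore satisfies (10) with $e=1$.

The summands with outer index $k$ vanish outside the closed set
$$\Big\{p_{k-1}\ge\tfrac18,\ \ \sum_{l\ge k}\Psi(2p_l)\le\tfrac14\Big\}.$$
These sets are pairwise disjoint, because $p_{k-1}\ge1/8$ forces $\Psi(2p_{k-1})=1$. Within $\{a_k>0\}$, the same argument separates the indices $j$. Hence the sum over $j$ also satisfies (10), and near any point only one $k$ contributes. This proves (a). ∎

Order the blocks as $u_1,\dots,u_n$ in type I, and as
$$v_{1,1},\dots,v_{1,2m},u_1,\ v_{2,1},\dots,v_{2,2m},u_2,\ \dots,\ u_n$$
in type II. Number the links $\iota=1,\dots,mn$ in this order. A block with value $b$ and direction $\theta$ is *aligned* if $\langle\theta,b\rangle>\|b\|/16$.

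Let $U_\iota$ be the set of points at which neither link $\iota$ nor any later block is aligned. Define $h_\xi^{[\iota]}$ by the formula for $h+r_\xi$, with two changes: the directions of link $\iota$ and of all later blocks are set to zero, and so are the vectors $\xi$ of all later links.

**Lemma 6.** *On $U_\iota$, the functions $h+r_\xi$ and $h_\xi^{[\iota]}$ have the same values and gradients.*

*Proof.* Consider type II, and let link $\iota$ be $v_{kj}$. On $U_\iota$, we have $p_l\le1/16$ for $l\ge k$. If $a_k>0$, we also have $t_{kl}\le1/16$ for $l\ge j$. It follows that:

- $a_l=0$ for $l>k$;
- $\Psi(t_{k,l-1})=0$ for $l>j$, which removes all later chain and noise terms with outer index $k$, including those whose weight depends on $p_k$;
- link $\iota$ and the later blocks contribute zero to every cutoff, so $\chi_k=\chi_{kj}=1$.

The only remaining occurrence of a changed vector is in
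$$a_k^2\Psi(t_{k,j-1})\big[\phi(t_{kj})+\langle\xi_{kj}-\theta_{kj},\rho(v_{kj}/a_k)\rangle\big]=a_k^2\Psi(t_{k,j-1})\big[1+\langle\xi_{kj},\rho(v_{kj}/a_k)\rangle\big],$$
where $\theta_{kj}$ cancels. In type I, the corresponding term is $-a_k^2[1+\langle\xi_k,\rho(u_k)\rangle]$. So the values agree. Both functions are $C^1$ by Lemma 5(a), and $U_\iota$ is the closure of its interior. Hence the gradients agree too. ∎

#### Scaling and hiding

**Lemma 7.** *There are absolute constants $c_2,C_3>0$ with the following property. Under the hypotheses of Theorem 2, if $64\le s\le c_2\sqrt\kappa\,\sigma/\varepsilon$ and $\mathcal T_1\ge C_3s$, then*
$$T\ge c\,\frac{\mathcal T_1}s\max\Big\{1,\frac{s^2}S\Big\}.$$
*If $\delta/s\le\mu$, the hard instance is $\mu$-strongly concave in $y$.*

*Proof.* **Step 1: lifting.** For $M\ge2C_1$, let
$$\bar f(\bar x;u,v)=h(u,v)-\tfrac M2\|u-\bar x\|^2,$$
with primal variable $\bar x$ and dual variable $(u,v)$. Write $\bar f=\Xi-\Gamma$, where $\Xi=\mathcal E(u)-\frac M2\|u-\bar x\|^2$ and $\Gamma=\mathcal E-h$. The function $\Xi$ is $C_1$-strongly concave in $u$. The function $\Gamma$ is nonnegative and $2C_1$-smooth, so $\|\nabla\Gamma\|^2\le4C_1\Gamma$.

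By Lemma 5(b), the primal function is $\bar\Phi=\max_u\Xi$, and
$$\bar\Phi-\bar f\le\frac{\|\nabla_u\Xi\|^2}{2C_1}+\Gamma\le\frac{\|\nabla_u\bar f\|^2}{C_1}+5\Gamma\le\frac{C_2m}2\|\nabla_{(u,v)}\bar f\|^2\tag{11}$$
for an absolute constant $C_2\ge1$.

By Lemma 5(c), $\bar\Phi(0)\le-m+m/(2C_1)\le0$ and $\bar\Phi(\bar x)\ge\mathcal E(\bar x)\ge-\phi^*mn$. So the left side of (5) for $\bar f$ is at most $\phi^*mn+3\phi^*m\le6mn$.

The maximizer $u^*$ of $\Xi$ satisfies $\nabla\bar\Phi(\bar x)=M(u^*-\bar x)=\nabla\mathcal E(u^*)$. Suppose that this vector has norm less than $c_1\sqrt m$. Then $p_n(u^*)\ge1/4$. Since $p_n$ is $m^{-1/2}$-Lipschitz, $p_n(\bar x)\ge1/4-c_1/M>1/16$. Consequently,
$$\bar x_n\text{ is not aligned with }\theta_n\quad\Longrightarrow\quad\|\nabla\bar\Phi(\bar x)\|\ge c_1\sqrt m.\tag{12}$$

**Step 2: parameters.** Let $\ell_0=\delta/(12C_1s)$.

- If $\ell_0<C_2\mu$, use type I with $\ell=\ell_0/(C_1C_2)$ and $M=2\mu/\ell$. This case includes $\delta/s\le\mu$.
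- Otherwise, use type II with $\ell=\ell_0$, $M=2C_1$ and $m=\lfloor\ell/(C_2\mu)\rfloor$.

In both cases, $M\ge2C_1$ and $\ell M\le L/6$. Put
$$\eta^2=\frac L{6\ell M}\ge1,\qquad\Lambda=\frac{2\varepsilon}{c_1\ell\eta\sqrt m},\qquad n=\Big\lfloor\frac\Delta{6\ell\Lambda^2m}\Big\rfloor.$$
Then $\ell\asymp\delta/s$, $\eta^2m\asymp\kappa$ and $\ell\Lambda\asymp\varepsilon/\sqrt\kappa$. The quantity inside the last floor is of order $\mathcal T_1/s$ in type I and of order $L\Delta/\varepsilon^2$ in type II. The hypotheses therefore give $n\ge2$ and $mn\asymp\mathcal T_1/s$.

Draw all directions independently and uniformly from $\{\pm D^{-1/2}\}^D$. Given the directions, a client is generated as follows. Independently for each link and each coordinate, the entry of $\xi$ is $s$ times the entry of $\theta$ with probability $(1+1/s)/2$, and $-s$ times that entry otherwise. Thus each $\xi$ has norm $s$ and mean $\theta$, and $\mathbb Er_\xi=0$. The client's loss is
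$$f_\xi(x,y)=\ell\Lambda^2\big[\bar f(\eta x/\Lambda;\,y/\Lambda)+r_\xi(y/\Lambda)\big].$$

We check the assumptions for every choice of directions.

- The mean $f$ has smoothness at most $\ell C_1+\ell M(1+\eta^2)\le L/2$.
- The difference $f_\xi-f$ has smoothness at most $C_1s\ell\le\delta/12$. So Assumption 4 holds, and each $f_\xi$ is $L$-smooth.
- We have $\|\nabla f_\xi-\nabla f\|\le C_1s\ell\Lambda\le\sigma$ if $c_2$ is small enough.
- In type I, $f$ is strongly concave in $y$ with modulus $\ell(M-C_1)\ge\mu$. In type II, (11) gives the PŁ constant $\ell/(C_2m)\ge\mu$.
- The left side of (5) is at most $6\ell\Lambda^2mn\le\Delta$.

Alignment is invariant under positive scaling. By (12), $\|\nabla\Phi(x)\|\ge2\varepsilon$ unless the last block of $x$ is aligned.

**Step 3: each link costs an epoch.** Divide the rounds into epochs of length $N_0=\lceil s^2/(2048S)\rceil$, and suppose that $T\le N_0(mn-1)$. Consider a *simulated* run in which all queries of epoch $\iota$ are answered with $h_\xi^{[\iota]}$ in place of $h+r_\xi$.

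Fix a query of epoch $\iota$ in this run. It is a function of two collections of random variables:

1. the algorithm's seed, the directions of the blocks before link $\iota$, and the vectors $\xi$ of the earlier links;
2. the vectors $\xi$ of link $\iota$ held by the querying client and by the clients of earlier rounds of this epoch.

The second collection contains $B\le(N_0-1)S+1\le s^2/1024$ vectors, where we used $s\ge64$.

The query is independent of the direction of every block after link $\iota$. By Hoeffding's inequality, each such block of the query is aligned with probability at most $\exp(-D/512)$.

For link $\iota$ itself, consider the joint law $\mathbb P$ of its direction and the two collections. The first collection is independent of the rest. Let $\mathbb Q$ be the law under which the $B$ vectors instead have uniform signs, independent of everything else. Under $\mathbb Q$, the same Hoeffding bound applies. The density $d\mathbb P/d\mathbb Q$ is a product of $BD$ factors $1\pm1/s$, whose signs are independent and uniform under $\mathbb Q$. Hence
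$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]=(1+s^{-2})^{BD}\le\exp(D/1024).$$
By Cauchy-Schwarz, link $\iota$ of the query is aligned with $\mathbb P$-probability at most
$$\sqrt{\exp(D/1024)\exp(-D/512)}=\exp(-D/2048).$$

There are at most $mn-1$ epochs, so the simulated output is independent of $\theta_n$. Its last block is aligned with probability at most $\exp(-D/512)$.

The total probability of all these events is at most
$$\big(TSK_{\max}(2m+1)n+1\big)\exp(-D/2048),$$
which is below $1/4$ for large $D$. Outside them, every query of epoch $\iota$ has $y/\Lambda\in U_\iota$. By Lemma 6 and induction over the queries, the real run then coincides with the simulated one, and $\|\nabla\Phi(x_{\rm out})\|\ge2\varepsilon$.

By averaging, some fixed choice of directions has $\mathbb E\|\nabla\Phi(x_{\rm out})\|\ge3\varepsilon/2$. This contradicts the guarantee of the algorithm. Hence $T>N_0(mn-1)$, which is the claimed bound. ∎

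**Proof of Theorem 2.** We begin with $\mathcal T_3$. Let $\vartheta=8\varepsilon/\kappa$, so that $\vartheta\le\sigma/2$. Consider the two scalar problems
$$f^\pm(x,y)=\big(\tfrac L2x\pm\vartheta\big)y-\tfrac\mu2y^2.$$
A client replaces $\pm\vartheta$ by a random element of $\{-\sigma,\sigma\}$ with that mean. Assumptions 1–4 hold, each client is $L$-smooth, and the left side of (5) is $\vartheta^2/\mu\le\Delta$. Since $(\Phi^\pm)'(x)=\frac\kappa2(\frac L2x\pm\vartheta)$, every $x$ satisfies
$$|(\Phi^+)'(x)|+|(\Phi^-)'(x)|\ge8\varepsilon.$$

The two client distributions have Kullback-Leibler divergence at most $4\vartheta^2/\sigma^2$. If $TS\le\sigma^2/(8\vartheta^2)$, Pinsker's inequality bounds the total variation distance between the two output laws by $1/2$. The two expected gradient norms then sum to at least $4\varepsilon$, a contradiction. Hence $T>\mathcal T_3/512$, and in particular $T\ge1$.

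Next, take $s=64$ in Lemma 7, which is admissible because $\varepsilon^2\le c\kappa\sigma^2$. It gives $T\ge c\mathcal T_1$ unless $\mathcal T_1<64C_3$. In that case the same bound follows from $T\ge1$.

Finally, take $s=c_2\sqrt\kappa\,\sigma/\varepsilon$, so that $\mathcal T_2\asymp\mathcal T_1s/S$. If $\mathcal T_1\ge C_3s$, Lemma 7 gives $T\ge c\mathcal T_2$. Otherwise $\mathcal T_2\le Cs^2/S\le C\mathcal T_3$, and the bound follows from the first part.

Thus $T\ge c\max\{\mathcal T_1,\mathcal T_2,\mathcal T_3\}\ge c\,\mathcal T/3$. ∎
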